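# On the Feasibility Gap of Expected Shortfall for Arbitrary Symmetric Continuous Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian returns, minimizing the expected shortfall of $N$ assets over $T$ days becomes infeasible slightly below $N/T=1/2$, the threshold for maximal loss. We show that no law of the returns closes this gap, provided the sample is sign-symmetric and in general position. The law may depend on $N$ and need have no moments. At confidence level $\beta<1$, the problem is unbounded with probability exponentially close to one once $N/T\ge 1/2-\exp(-\exp(C/(1-\beta)^2))$. Such a gap exists for every coherent measure that charges at most $\alpha(b+c_0\sqrt{\log(1/\alpha)})$ for a unit loss of frequency $\alpha$, with $b$ fixed and $c_0$ a small absolute constant. This growth condition is optimal up to the value of $c_0$. If a fixed fraction of the assets forms an independent Gaussian sector, the gap is at least of the Gaussian order as $\beta\to1$.

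## I. Introduction

Expected shortfall (ES) is coherent, and its sample version can be minimized by linear programming [1, 2]. If the time series is too short, however, the program is unbounded. Kondor, Pafka and Nagy [3] found that this happens abruptly at a critical ratio $r^*$ of assets to observations. Ciliberti, Kondor and Mézard [4] computed $r^*(\beta)$ for Gaussian returns by the replica method and obtained

$$r^*(\beta)=\frac12-O\Big[(1-\beta)^3e^{-1/(4\pi(1-\beta)^2)}\Big],\qquad\beta\to1. \tag{1}$$

The leading term has nothing to do with normality. It is the threshold for maximal loss, which by Wendel's theorem [5] is the same for all symmetric samples in general position. The dominance argument of Kondor and Varga-Haszonits [6] gives the non-strict bound $r^*\le1/2$ for every coherent measure.

The correction in (1), by contrast, comes from the tail of a Gaussian variable. One may therefore expect that a better-behaved law, say with bounded or sparse returns, would remove it. Caccioli, Kondor and Papp [7] conjectured that realistic laws have larger estimation errors than the Gaussian one, and for least squares Gaussian designs are known to be asymptotically the best [8]. For ES, the rigorous counterparts of the replica calculation [9, 10] start from a uniformly random subspace. We know of no earlier bound below $1/2$ that is uniform in the law.

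We prove such a bound for sign-symmetric samples in general position. Near $N/T=1/2$, the dual weights of the linear program must have tails at least as heavy as Gaussian ones, up to constants, whatever the tails of the returns. ES admits only bounded weights, so it fails strictly earlier than maximal loss (Theorem 1). The gap obtained in this generality is doubly exponentially small, so it does not match (1). With an independent Gaussian sector of fixed relative size, we recover both the exponential and the power in (1) (Theorem 2).

Section II sets up the problem. Section III proves the statement about dual weights, and Section IV draws the consequences for the phase diagram. Section V lists what remains open. Two estimates are proved in the appendices.

## II. The optimization problem

Let $x_{i\tau}$ be the return of asset $i$ on day $\tau$. A portfolio satisfies $\sum_iw_i=N$, with no limit on short positions, and its losses are $\ell_\tau=-\sum_iw_ix_{i\tau}$. A coherent risk measure on the sample has the form [1]

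$$\rho(\ell)=\max_{q\in\mathcal Q}\frac1T\sum_\tau q_\tau\ell_\tau ,$$

where $\mathcal Q$ is a compact convex set of vectors $q\ge0$ with $\sum_\tau q_\tau=T$. For ES, the only further condition is $q_\tau\le1/(1-\beta)$.

The problem is *feasible* if $\rho$ is bounded below over portfolios. Put $d=N-1$ and $a_\tau=(x_{i\tau}-x_{N\tau})_{i<N}\in\mathbb R^d$. Feasibility is equivalent to the existence of $q\in\mathcal Q$ with

$$\sum_\tau q_\tau a_\tau=0 . \tag{2}$$

Indeed, for such a $q$ the sum $\sum q_\tau\ell_\tau$ does not depend on the portfolio. If there is none, separating the origin from $\{\sum q_\tau a_\tau:q\in\mathcal Q\}$ gives a zero-cost position of negative risk.

We use two assumptions.

* **(S)** The joint law of $(a_1,\dots,a_T)$ is unchanged when any one $a_\tau$ is replaced by $-a_\tau$.
* **(G)** Almost surely, any $\min(d,T)$ of the $a_\tau$ are linearly independent.

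Both hold for independent days whose returns have a density symmetric about zero. Volatilities and correlations may also vary randomly in time, independently of the signs.

Assumption (G) cannot be dropped. Take $d=T/2$, and let $a_{2j-1}$ and $a_{2j}$ be the $j$-th basis vector with independent signs. A constant weight on the pairs of opposite sign solves (2). ES is then feasible with high probability for every $\beta>1/2$.

By (S), we may fix the vectors $a_\tau$ and take the sample to be $s_\tau a_\tau$, with independent uniform signs $s_\tau$. In the variables $y_\tau=s_\tau q_\tau$, a nonnegative solution of (2) is a vector

$$y\in W:=\Big\{y\in\mathbb R^T:\sum y_\tau a_\tau=0\Big\},\qquad s_\tau y_\tau\ge0\ \text{ for all }\tau .$$

We write $|\cdot|$ for the Euclidean norm, $u_+=\max(u,0)$, and $y_A$ for $y$ with the coordinates outside $A$ set to zero.

## III. The erasure approach

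The aim of this section is the following statement.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $D,\lambda\ge1$, and put $\Lambda=1000\lambda$ and $\varepsilon=\exp(-D^Ce^{C\lambda^2})$. Assume (S), (G), $d\ge(1/2-\varepsilon)T$ and $T\ge T_0(D,\lambda)$. With probability at least $1-e^{-cT}$, where $c=c(D,\lambda)>0$, no solution $q\ge0$ of (2) with $\sum q_\tau=T$ satisfies*

$$\sum_\tau q_\tau^4\le D^4T\quad\text{and}\quad\sum_\tau(|q_\tau|-\lambda)_+^2\le e^{-2\Lambda^2}T . \tag{3}$$

We first trade the sign constraints for equalities. The device is a form of the sign-flipping argument used in [5] and in the study of sign-invariant linear programs [11].

**Lemma 1.** *Let $K\subset\mathbb R^T$ be closed and convex with $0\in K$. Let $\phi$ be continuous and concave on $K$, with compact upper level sets, and let $J$ be a set of days. The maximum of $\phi$ under the constraints $s_\tau y_\tau\ge0$, $\tau\in J$, has the same law as its maximum under $y_E=0$, where $E$ is a uniformly random subset of $J$. If $\phi$ is strictly concave, the maximizers also have the same law.*

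*Proof.* Consider one coordinate, and let $y^*$ be a maximizer when that coordinate is free. Say $y^*_\tau\ge0$. Imposing $y_\tau\ge0$ changes nothing. If $y_\tau\le0$, the segment from $y$ to $y^*$ meets $\{y_\tau=0\}$ at a point where the value is at least $\phi(y)$. Imposing $y_\tau\le0$ therefore has the same effect as imposing $y_\tau=0$.

Thus a random sign erases the coordinate with probability $1/2$ and otherwise leaves it free. Apply this to each coordinate of $J$ in turn, conditionally on the other constraints. ∎

We are led to the subspaces $V_E=\{y\in W:y_E=0\}$. Let $P_E$ be the orthogonal projection onto $V_E$. Assumption (G) enters only through

$$\operatorname{tr}P_E=(T-|E|-d)_+ . \tag{4}$$

Near the threshold, $V_E$ has dimension of order $\varepsilon T$. It could still be rich in bounded vectors, for instance if it consisted of the vectors that are constant on blocks of $1/\varepsilon$ days. The fourth powers of the entries of $P_E$ would then add up to $\varepsilon^3T$. The main step is to show that random erasures rule this out, whatever the vectors $a_\tau$.

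**Lemma 2.** *Assume (G), $0<\varepsilon<1/4$ and $d\ge(1/2-\varepsilon)T$. Let $E$ contain each day independently with probability $p=(1-\varepsilon)/2$. Put $P=P_E$ and, for $L\ge1$, $G=\{\tau:P_{\tau\tau}\le L\varepsilon\}$. For $T\ge T_0(\varepsilon)$,*

$$\mathbb E\sum_{\tau,\sigma\in G}P_{\tau\sigma}^4\le\kappa\,\varepsilon^3T,\qquad\kappa=\frac{\sqrt3\,L^3}{\sqrt{\log(1/4\varepsilon)}} . \tag{5}$$

*Proof.* Give the days independent uniform labels in $[0,1]$. Let $E_t$ be the set of days with label at most $t$, so that $E=E_p$, and let $\mathcal F_t$ be the history up to time $t$. Define

$$\Gamma_{\tau\sigma}=\mathbf 1\{\tau,\sigma\in G\}\,P_{\tau\sigma}^3,\qquad\Gamma_t=\mathbb E[\Gamma\mid\mathcal F_t].$$

The left side of (5) is $X=\mathbb E\operatorname{tr}(P\Gamma)$.

By the Schur product theorem, $\Gamma$ is positive semidefinite. For $t\le p$, we have $P\preceq P_{E_t}$, and the latter is $\mathcal F_t$-measurable. Hence

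$$X\le\mathbb E\operatorname{tr}(P_{E_t}\Gamma_t)\le(\mathbb E\operatorname{tr}P_{E_t})^{1/2}\,(\mathbb E\|\Gamma_t\|_{\rm HS}^2)^{1/2}.$$

Take $t=p-u$ with $\varepsilon\le u\le1/4$. By (4), $\mathbb E\operatorname{tr}P_{E_t}\le(3\varepsilon/2+u)T+\sqrt T\le3uT$. Integrating over $u$ gives

$$\int_0^p\mathbb E\|\Gamma_t\|_{\rm HS}^2\,dt\ge\frac{X^2}{3T}\log\frac1{4\varepsilon}. \tag{6}$$

To bound the integral from above, put $Z_\tau(E)=\min\{(P_E)_{\tau\tau},L\varepsilon\}$ and $\partial_\sigma Z_\tau=Z_\tau(E)-Z_\tau(E\cup\{\sigma\})\ge0$. If $P_{\sigma\sigma}>0$, erasing $\sigma$ lowers $P_{\tau\tau}$ by $P_{\tau\sigma}^2/P_{\sigma\sigma}$. On $G\times G$, both $|P_{\tau\sigma}|$ and $P_{\sigma\sigma}$ are at most $L\varepsilon$. Therefore, for all $\tau$ and $\sigma$,

$$|\Gamma_{\tau\sigma}|\le(L\varepsilon)^2\,\partial_\sigma Z_\tau .$$

The martingale $\mathbb E[Z_\tau\mid\mathcal F_t]$ has finite variation. A day $\sigma\notin E_t$ is erased at rate $1/(1-t)$, and the martingale then jumps by $-\mathbb E[\partial_\sigma Z_\tau\mid\mathcal F_{t-}]$. For $\sigma\in E_t$, we have $\partial_\sigma Z_\tau=0$. The variance is the expected sum of the squared jumps (see [12] for such formulas on the cube), so

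$$\int_0^p\sum_\sigma\mathbb E\big(\mathbb E[\partial_\sigma Z_\tau\mid\mathcal F_t]\big)^2\frac{dt}{1-t}=\operatorname{Var}Z_\tau\le(L\varepsilon)^2 .$$

Summing over $\tau$ bounds the left side of (6) by $(L\varepsilon)^6T$, which gives (5). ∎

*Proof of Proposition 1.* The normalization $\sum s_\tau y_\tau=T$ involves all the signs, so Lemma 1 does not apply to it. We test it on a small set of days instead.

Let $R$ contain each day independently with probability $\varepsilon$, and put $\xi=s_R$. Let $K_R$ be the symmetric compact convex set of vectors $y$ that satisfy (3) and $|y_R|^2\le2\varepsilon D^2T$. With $E$ a uniform subset of $R^c$, define

$$F^+=\max\{\langle\xi,y\rangle:y\in W\cap K_R,\ s_\tau y_\tau\ge0\text{ for }\tau\notin R\},$$

$$F=\max\{\langle\xi,y\rangle:y\in V_E\cap K_R\}.$$

By Lemma 1, these have the same law given $R$ and $\xi$. The set $E$ is distributed as in Lemma 2. In Appendix A we deduce from (5) that

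$$\mathbb EF\le\varepsilon T/100 . \tag{7}$$

Call $R$ *regular* if $|R|\le2\varepsilon T$ and $\mathbb E[F\mid R]\le\varepsilon T/20$. By Markov's inequality, this has probability at least $3/4$ for large $T$. In Appendix B we show that for regular $R$,

$$\mathbb P(F\ge\varepsilon T/2\mid R)\le e^{-cT}. \tag{8}$$

Now fix signs for which a vector $q$ as in the proposition exists. By (3) and Chebyshev's inequality, with probability at least $3/4$ over $R$ we have $\sum_Rq_\tau\ge\varepsilon T/2$ and $\sum_Rq_\tau^2\le2\varepsilon D^2T$. In that case $F^+\ge\varepsilon T/2$. Hence

$$\tfrac12\,\mathbb P(q\text{ exists})\le\mathbb P(R\text{ regular},\ F^+\ge\varepsilon T/2)\le e^{-cT},$$

and it remains to decrease $c$. ∎

## IV. The phase diagram

We can now exclude a strip below the line $N/T=1/2$ for all admissible laws at once. Put $c_0=1/3000$.

**Theorem 1.** *Assume (S) and (G), and let $b\ge1$. Let $\rho$ be a coherent measure such that, for every nonempty set $A$ of days,*

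$$\rho(\mathbf 1_A)\le\alpha\Big(b+c_0\sqrt{\log(1/\alpha)}\Big),\qquad\alpha=|A|/T. \tag{9}$$

*If $T\ge T_0(b)$ and*

$$\frac NT\ge\frac12-\exp\big(-\exp(C'b^2)\big),$$

*the problem is feasible with probability at most $e^{-c(b)T}$. Here $C'$ is absolute and $c(b)>0$. In particular, this holds for ES with $b=1/(1-\beta)$.*

*Proof.* By (9), the $j$-th largest entry of any $q\in\mathcal Q$ is at most $b+c_0\sqrt{\log(T/j)}$. Hence $\sum q_\tau^4\le(2b)^4T$, and

$$\frac1T\sum_\tau(q_\tau-2b)_+^2\le\int_0^1\big(c_0^2\log(1/\alpha)-b^2\big)_+d\alpha=c_0^2e^{-b^2/c_0^2}\le e^{-2(2000b)^2}.$$

Apply Proposition 1 with $D=\lambda=2b$. ∎

The growth allowed in (9) is optimal up to the constant. To see this we use Theorem I of [10]. Let $g$ be a standard Gaussian vector in $\mathbb R^T$ and $\Pi$ the projection onto a closed convex cone. If $\liminf(\mathbb E|\Pi g|^2-d)/T>0$, then a uniformly random subspace of codimension $d$ meets the cone nontrivially with probability tending to one. For the Gaussian returns of [4], equation (2) defines such a subspace.

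Let $\Phi$ be the standard normal distribution function. Consider the spectral measure $\rho_*$ that integrates the empirical quantile function of the loss against $\psi(u)=\sqrt{2\pi}\,(\Phi^{-1}(u))_+$. The upper $\alpha$-tail of a standard normal variable has mean at most $\sqrt{2\log(1/\alpha)}$. So $\rho_*$ satisfies (9) with $b=2$ and with $2\sqrt\pi$ in place of $c_0$.

Its dual vectors obey $|q|^2\le T\int\psi^2=\pi T$, and $\rho_*(g)\to\int\psi\,\Phi^{-1}=\sqrt{\pi/2}$. For the cone over its dual set, this gives $|\Pi g|^2\ge(1/2-o(1))T$. With Gaussian returns, $\rho_*$ is therefore feasible with high probability at every ratio below $1/2$. Theorem 1 thus becomes false if $c_0$ is raised to $2\sqrt\pi$.

We turn to the size of the gap for ES. Let $\Psi(x)=\mathbb E(Z-x)_+^2$ with $Z$ standard normal, and let $\eta(\beta)$ be the unique positive solution of

$$\eta=\Psi\Big(\frac{(2\pi)^{-1/2}+\sqrt\eta}{1-\beta}\Big). \tag{10}$$

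Put $x_0=1/(\sqrt{2\pi}(1-\beta))$. Since $\eta\le\Psi(x_0)$, the argument in (10) is $x_0+o(1/x_0)$ as $\beta\to1$. From $\Psi(x)\sim2\Phi'(x)/x^3$ we obtain

$$\eta(\beta)\sim4\pi(1-\beta)^3e^{-1/(4\pi(1-\beta)^2)}. \tag{11}$$

**Theorem 2.** *Let $0<\beta<1$, $0<f\le1$ and $N/T\to r$. Suppose that $(f+o(1))N$ assets have centered, nondegenerate Gaussian returns, independent and identically distributed in time. Suppose that the other assets are independent of these and satisfy (S) and (G) among themselves. If*

$$r>\tfrac12-f^2\eta(\beta),$$

*then the probability that ES is feasible tends to zero.*

*Proof.* Define $W$ from the other assets alone. Call $y$ *flat* if $\sum|y_\tau|\ge(1-\beta)T\max|y_\tau|$. Let $\Omega$ be the set of flat unit vectors in the cone $\mathcal C=\{y\in W:s_\tau y_\tau\ge0\text{ for all }\tau\}$.

The differences within the Gaussian sector define an independent, uniformly random subspace of codimension $m=(fr+o(1))T$. Feasibility requires this subspace to meet $\Omega$. By Gordon's escape theorem [9], the probability of this tends to zero if $\mathbb E_g\sup_\Omega\langle g,y\rangle\le(1-c)\sqrt m$ for a fixed $c>0$. The supremum is 1-Lipschitz in $g$, so it is enough to bound it in probability.

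Let $z$ be the projection of $g$ onto $\mathcal C$, and let $\delta\sqrt T$ be its distance from the flat vectors. For $y'\in\mathcal C$ we have $\langle g-z,y'\rangle\le0$, and so $2\langle g,y'\rangle-|y'|^2\le|z|^2-|z-y'|^2$. Taking $y'=\langle g,y\rangle_+\,y$ gives

$$\sup_\Omega\langle g,y\rangle_+^2\le|z|^2-\delta^2T. \tag{12}$$

By Lemma 1 with $\phi(y)=-|y-g|^2$, we may take $z=P_Eg$, where $E$ is a uniform set of days. By (4), $|z|^2/T\to(1/2-r+fr)_+$. This settles the case $r>1/2$, so assume $r\le1/2$.

Let $\bar\sigma$ be the average of $\sqrt{(P_E)_{\tau\tau}}$ over $\tau\notin E$. The diagonal entries are at most one, so

$$\bar\sigma\ge\frac{\operatorname{tr}P_E}{T-|E|}=1-2r(1-f)+o(1)\ge f-o(1).$$

If $\theta$ is the sup norm of a flat vector nearest to $z$, then

$$\delta^2\ge\frac1T\sum(|z_\tau|-\theta)_+^2,\qquad(1-\beta)\theta\le\frac1T\sum|z_\tau|+\delta .$$

In particular, $\theta$ stays bounded. The second average and the square root of the first are $T^{-1/2}$-Lipschitz in $g$. Given $E$, both averages are therefore within $o(1)$ of their means, uniformly over bounded $\theta$. The mean of the second is $\bar\sigma/\sqrt{2\pi}+o(1)$. By convexity in the standard deviations, the mean of the first is at least $\bar\sigma^2\Psi(\theta/\bar\sigma)-o(1)$. Thus

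$$\Big(\frac\delta{\bar\sigma}\Big)^2\ge\Psi\Big(\frac{(2\pi)^{-1/2}+\delta/\bar\sigma}{1-\beta}\Big)-o(1).$$

Since $\Psi$ decreases, comparison with (10) gives $\delta^2\ge f^2\eta(\beta)-o(1)$. The right side of (12) is then at most $(fr-c)T$ for some fixed $c>0$. ∎

For purely Gaussian returns this bound is asymptotically exact. For $\beta>1/2$, let $x_1>0$ solve $\mathbb E\min(Z_+,x_1)=(1-\beta)x_1$. Then $x_1=x_0-o(1/x_0)$ as $\beta\to1$. For $0<x<x_1$, the vector $q=\min(g_+,x)$ is flat with high probability, and $2\langle g,q\rangle-|q|^2=(1/2-\Psi(x)+o(1))T$. By [10], ES is feasible with high probability for $r<1/2-\Psi(x_1)$, and $\Psi(x_1)\sim\eta(\beta)$. This agrees with (1). Within the class of Theorem 2, the best possible gap is therefore given by (11) up to a factor between $f^2$ and $1$.

Finally, the gap closes uniformly in the law as $\beta\to1$.

**Proposition 2.** *Under (S), if $\limsup N/T<\beta-1/2$, then ES is feasible with probability tending to one.*

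*Proof.* We use a leave-out argument of the kind familiar from support vector machines and quantile regression [13]. Choose generic $h_\tau\in[1,2]$, so that no $v\in\mathbb R^d$ satisfies more than $d$ of the equations $|\langle a_\tau,v\rangle|=h_\tau$. For $\gamma>0$, let $v$ minimize

$$\sum_\tau(h_\tau-s_\tau\langle a_\tau,v\rangle)_++\gamma|v|^2,$$

and let $I=\{\tau:s_\tau\langle a_\tau,v\rangle>h_\tau\}$.

If $J\subset I$, then $v$ is also the unique minimizer when the days in $J$ are left out. That minimizer determines the signs on $J$, so $\mathbb P(J\subset I)\le2^{-|J|}$. It follows that $\mathbb E(1+x)^{|I|}\le(1+x/2)^T$ for $x\ge0$. By Chernoff's bound, $|I|\le(1/2+\delta)T$ with probability at least $1-e^{-2\delta^2T}$.

Stationarity gives $u\in[0,1]^T$ with $\sum u_\tau s_\tau a_\tau=2\gamma v$ and with at least $T-d-|I|$ entries equal to one. Also $\gamma|v|^2\le2T$. There are finitely many sign vectors, so we may let $\gamma\to0$ along a subsequence. With the same probability, we obtain a solution $u\in[0,1]^T$ of (2) with $\sum u_\tau\ge(1/2-\delta)T-d$. For small $\delta$ this exceeds $(1-\beta)T$, and a multiple of $u$ lies in $\mathcal Q$. ∎

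## V. Conclusions

For sign-symmetric returns in general position, any limiting phase boundary of ES satisfies

$$\beta-\frac12\ \le\ r^*(\beta)\ \le\ \frac12-\exp\Big(-\exp\frac{C'}{(1-\beta)^2}\Big).$$

The strict inequality $r^*<1/2$ found in [4] thus holds uniformly over this whole class. To reach $1/2$ one must change the risk measure, and a coherent measure can do so only if its weight on rare losses grows to the order $\sqrt{\log(1/\alpha)}$.

We have not optimized the constants, and the general gap is far too small to matter numerically. We expect the single exponential (11) to hold without a Gaussian sector, but we have not proved it. The extra exponential comes from the logarithm in (5). Asymmetric returns also remain open, since Lemma 1 needs the symmetry.

## Appendix A: Proof of (7)

We construct a vector of small $\ell_1$ norm that acts on $V_E$ almost as $\xi$ does. Take $L=(3000D)^4$, let $P$ and $G$ be as in Lemma 2, and put $H=G^c$.

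By (4), $\operatorname{tr}P\le2\varepsilon T$ with probability $1-o(1)$. Since $F\le2DT$, the complement contributes $o(T)$ to $\mathbb EF$. All expectations below are restricted to this event, on which $|H|\le2T/L$.

Given $E$, the $\xi_\sigma$ with $\sigma\notin E$ are independent and symmetric, with values in $\{0,\pm1\}$ and variance $\nu=2\varepsilon/(1+\varepsilon)\le2\varepsilon$. Every $y\in K_R$ satisfies $|y|\le D\sqrt T$ and $|y_H|\le(2/L)^{1/4}D\sqrt T$.

Let $P^G$ be $P$ with the rows and columns in $H$ set to zero. Let $M$ be $P^G$ with the entries of modulus above $\varepsilon/\Lamb$ set to zero. For $y\in V_E$,

$$\langle\xi,y\rangle=\langle\xi_H,y\rangle+\langle P\xi_G,y_H\rangle+\langle(P^G-M)\xi,y\rangle+\langle M\xi,y\rangle. \tag{A1}$$

We bound the expected supremum of each term over $V_E\cap K_R$.

The first is at most $(2\varepsilon\cdot2T/L)^{1/2}(2\varepsilon D^2T)^{1/2}\le\varepsilon T/1000$. Since $\mathbb E|P\xi_G|^2\le4\varepsilon^2T$, the second is at most $2(2/L)^{1/4}D\varepsilon T\le\varepsilon T/1000$. For the third, (5) gives

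$$\mathbb E|(P^G-M)\xi|^2\le2\varepsilon(\Lambda/\varepsilon)^2\kappa\varepsilon^3T,$$

so it is at most $D\Lambda\sqrt{2\kappa}\,\varepsilon T$.

For the last term, introduce the scales and Riesz products

$$m_\tau=\frac{\sqrt{\varepsilon(P_{\tau\tau}+\varepsilon)}}{\Lambda},\qquad\pi_\tau=\prod_\sigma\Big(1+\frac{M_{\tau\sigma}\xi_\sigma}{m_\tau}\Big).$$

Because $m_\tau\ge\varepsilon/\Lambda$, we have $\pi_\tau\ge0$. Given $E$, the variable $\pi_\tau$ has mean one and second moment at most $\exp(\nu P_{\tau\tau}/m_\tau^2)\le e^{2\Lambda^2}$. Moreover, $\sum m_\tau^2\le3\varepsilon^2T/\Lambda^2$. Expanding the product gives

$$(M\xi)_\tau=m_\tau(\pi_\tau-1)-\zeta_\tau ,$$

where $\zeta_\tau$ collects the terms of $m_\tau\pi_\tau$ of degree at least two in $\xi$.

Split $|y_\tau|\le\lambda+(|y_\tau|-\lambda)_+$. Use $\mathbb E[|\pi_\tau-1|\mid E]\le2$ on the first part, and Cauchy–Schwarz with (3) on the second. This yields

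$$\mathbb E\sup_y\sum_\tau m_\tau|\pi_\tau-1||y_\tau|\le(2\lambda+1)\frac{\sqrt3\,\varepsilon T}{\Lambda}\le\frac{6\varepsilon T}{1000}. \tag{A2}$$

It remains to bound $|\langle\zeta,y\rangle|\le|P\zeta|D\sqrt T$. Put $Q_{\tau\sigma}=\nu(MM^{\mathsf T})_{\tau\sigma}/(m_\tau m_\sigma)$. This matrix vanishes outside $G\times G$, and its entries are at most $2\Lambda^2$ in modulus. In the semidefinite order,

$$\operatorname{Cov}(\zeta\mid E)\preceq\big(m_\tau m_\sigma(e^{Q_{\tau\sigma}}-1-Q_{\tau\sigma})\big)_{\tau,\sigma}.$$

To see this, expand $Q_{\tau\sigma}^j/j!$ over $j$-tuples of columns of $M$. The tuples with distinct indices give the covariance. Each other tuple adds a positive semidefinite matrix. Since $m_\tau^2\le2L\varepsilon^2$ on $G$, we get

$$\mathbb E|P\zeta|^2\le2L\varepsilon^2e^{2\Lambda^2}\,\mathbb E\sum_{\tau,\sigma\in G}|P_{\tau\sigma}|Q_{\tau\sigma}^2 .$$

The symmetric matrix $P^G-M$ has absolute row sums at most $(\Lambda/\varepsilon)\max_GP_{\tau\tau}\le L\Lambda$. Hence $\|M\|_{\rm op}\le2L\Lambda$. Together with $\|M\|_{\rm HS}^2\le2\varepsilon T$, this gives $\|Q\|_{\rm HS}^2\le32L^2\Lambda^6T/\varepsilon$. Separating the entries with $|P_{\tau\sigma}|\le\kappa^{1/4}\varepsilon$ from the rest and using (5), we find

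$$\mathbb E\sum_{\tau,\sigma\in G}|P_{\tau\sigma}|Q_{\tau\sigma}^2\le(32L^2\Lambda^6+4\Lambda^4)\kappa^{1/4}T .$$

Collecting all the terms of (A1),

$$\frac{\mathbb EF}{\varepsilon T}\le\frac8{1000}+D\Lambda\sqrt{2\kappa}+9DL^{3/2}\Lambda^3e^{\Lambda^2}\kappa^{1/8}+o(1).$$

Recall that $\log(1/\varepsilon)=D^Ce^{C\lambda^2}$. If the absolute constant $C$ is large enough, the two terms containing $\kappa$ add up to at most $1/1000$. This proves (7).

## Appendix B: Proof of (8)

We use two standard facts about at most $T$ independent uniform signs [14].

* A set of probability at least $1/2$ has a Hamming neighborhood of radius $\gamma T$ of probability at least $1-2e^{-\gamma^2T/2}$.
* By Talagrand's inequality, a convex $B$-Lipschitz function deviates from its mean by $u$ with probability at most $C_1e^{-c_1u^2/B^2}$, with absolute constants.

Fix a regular $R$ and put $\bar F(E)=\mathbb E_\xi F$. At least half of the sets $E$ satisfy $\bar F(E)\le\varepsilon T/10$, and $\bar F$ decreases as $E$ grows. So, outside an event of probability $2e^{-\gamma^2T/2}$, there is a set $J$ with $|J|\le\gamma T$ and $\bar F(E\cup J)\le\varepsilon T/10$. We claim that then $\bar F(E)\le\varepsilon T/5$, provided $\gamma=\gamma(D,\lambda)>0$ is small.

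Consider the seminorm $\|x\|=\max\{\langle x,y\rangle:y\in V_E\cap K_R\}$. It satisfies $\|\xi\|\le2D\varepsilon T$. By the minimax theorem, the value of $F$ for $E\cup J$ is the infimum of $\|\xi+u\|$ over vectors $u$ supported on $J$. Only vectors with $\|u\|\le4D\varepsilon T$ matter. They have an $(\varepsilon T/50)$-net of size at most $(1+400D)^{\gamma T}$.

For each $u$, the function $\xi\mapsto\|\xi+u\|$ is convex and $D\sqrt{2\varepsilon T}$-Lipschitz. By the symmetry of $\xi$, its mean is at least $\bar F(E)$. It therefore falls below $\bar F(E)-\varepsilon T/50$ with probability at most $C_1e^{-c_2\varepsilon T/D^2}$. For small $\gamma$, a union bound over the net gives

$$\bar F(E\cup J)\ge(1-o(1))\big(\bar F(E)-\varepsilon T/25\big),$$

which proves the claim. Talagrand's inequality applied to $F=\|\xi\|$ now gives (8).

## References

[1] P. Artzner, F. Delbaen, J.-M. Eber and D. Heath, Math. Finance **9**, 203 (1999).

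[2] R. T. Rockafellar and S. Uryasev, J. Risk **2**(3), 21 (2000).

[3] I. Kondor, S. Pafka and G. Nagy, J. Banking and Finance **31**, 1545 (2007).

[4] S. Ciliberti, I. Kondor and M. Mézard, *On the feasibility of portfolio optimization under expected shortfall*, arXiv:physics/0606015.

[5] J. G. Wendel, Math. Scand. **11**, 109 (1962).

[6] I. Kondor and I. Varga-Haszonits, *Feasibility of portfolio optimization under coherent risk measures*, arXiv:0803.2283.

[7] F. Caccioli, I. Kondor and G. Papp, *Portfolio optimization under expected shortfall: contour maps of estimation error*, arXiv:1510.04943.

[8] J. Mourtada, Ann. Statist. **50**, 2157 (2022).

[9] Y. Gordon, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317**, 84 (1988).

[10] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Inf. Inference **3**, 224 (2014).

[11] J. H. May and R. L. Smith, Math. Programming **24**, 39 (1982).

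[12] R. Eldan and R. Gross, Invent. Math. **230**, 935 (2022).

[13] I. Gibbs, J. J. Cherian and E. J. Candès, *Correcting the coverage bias of quantile regression*, arXiv:2511.00820.

[14] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
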